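# Consistency of the recursive Fréchet mean estimator on a hypersphere without support restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental Fréchet mean estimator (*iFME*) moves the current estimate a fraction $1/n$ of the way to the $n$-th sample. The existing consistency theorems for it on the hypersphere $\mathbb S^k$ confine the data to a ball of radius less than $\pi/2$. We remove this restriction. On the Hilbert sphere, for every distribution whose support spans an infinite-dimensional space, *iFME* converges almost surely to the Fréchet mean (FM) whenever an FM exists. In finite dimension $k$, it does so whenever $E[r\cot r]\ge 1/(k-1)$, where $r$ is the distance from a sample to the FM. This threshold cannot be lowered to $1/k$. For data in a ball of radius $\phi<\pi/2$, we also determine the optimal exponent of the mean squared error, which is $\min(1,2\phi\cot\phi)$.

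## 1 Introduction

Directions, rotations and square roots of probability densities are all represented by points on a sphere, often one of very high or infinite dimension. Their intrinsic average is the *Fréchet mean* (FM), the minimizer of the expected squared geodesic distance. When samples arrive one at a time, it is natural to estimate the FM recursively. The difficulty is that the objective is not convex. It can have spurious local minima and non-isolated critical points, and it is singular at the antipodes of the data.

Sturm [18] proved the law of large numbers for the recursive mean in non-positive curvature. In [16], Salehian et al. studied the same recursion on the sphere under the name *iFME*. For data in a ball of radius $\phi<\pi/2$, their main theorem is weak consistency, with a variance bound of order $n^{-p}$ in gnomonic coordinates, where
$$p=1-\log_2\big(1+(1-\cos\phi)^2\big).\tag{1}$$
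Arnaudon et al. [2] proved almost sure convergence and an invariance principle in regular balls of Riemannian manifolds. Balls in CAT(1) spaces were treated in [12,21,7]. Most recently, Boukhateb, Brunel and Stromme [6] obtained squared errors of order $1/n$, with suitably chosen weights, on every CAT(1) ball of radius less than $\pi/2$. All of these results restrict the support. The global method of [3] does not, but it is a different algorithm, based on simulated annealing.

In this paper, we analyze the unmodified *iFME* for distributions with arbitrary support, atoms included. Theorem 1 shows that it minimizes the objective up to $2/(k-1)$, and gives the consistency criteria stated in the abstract. Theorems 2 and 3 give rates, and the latter replaces (1) by the optimal exponent. Section 5 proves the sharpness claims.

The main step is to show that *iFME* cannot remain in a region where its mean drift expands volume. Theorems on the avoidance of unstable equilibria [13,4,11,14] concern individual equilibria or invariant sets with a regular structure, which is not available here. We instead estimate a Gaussian energy of the law of the iterates. This idea is related to the behavior of smoothed entropies under contractions [1] and to trace bounds for the dimension of attractors [9].

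## 2 Geometry of the Hypersphere

Let $\mathbb S^k$, $2\le k\le\infty$, be the unit sphere of a separable real Hilbert space $\mathcal H$ of dimension $k+1$, with distance $d(x,z)=\arccos\langle x,z\rangle$. Closed geodesic balls are denoted by $B(o,\phi)$. Let $e(x,z)$ be the unit tangent vector at $x$ of a shortest geodesic to $z$, with any fixed Borel choice when $z=\pm x$. Then
$$\mathrm{Log}_xz=d(x,z)\,e(x,z),\qquad \mathrm{Exp}_xv=\cos|v|\,x+\sin|v|\,\frac v{|v|},$$
$$\Pi_xz:=z-\langle x,z\rangle x=\sin d(x,z)\,e(x,z).$$

Let $X$ have a Borel probability distribution $\mu$ on $\mathbb S^k$. With $r=d(x,X)$, define
$$F(x)=\tfrac12E[r^2],\qquad V(x)=E[\mathrm{Log}_xX],\qquad a(x)=E[r\cot r]\in[-\infty,1].$$
An FM is a minimizer of $F$ on $\mathbb S^k$. We call $\mu$ *nondegenerate* if no proper closed subspace of $\mathcal H$ carries it. This amounts to taking for $k$ the dimension of the smallest great sphere containing the support. Throughout,
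$$\theta=\frac1{k-1},\qquad\text{with }\theta=0\text{ if }k=\infty .$$

Put $f(u)=\frac12\arccos^2u$ and $g=-f'$, so that $g(\cos r)=r/\sin r$. The function $g$ is smooth and strictly decreasing on $(-1,1]$, and $g(-1)=\infty$. Thus $f$ is strictly convex. The formula $F(x)=Ef(\langle x,X\rangle)$ extends $F$ to the closed unit ball of $\mathcal H$, where it is weakly sequentially continuous by bounded convergence.

To handle the antipodal singularity, we define for $L\ge3$
$$g_L=\min(g,L),\qquad h_L(u)=u\,g_L(u),\qquad a_L(x)=E\,h_L(\langle x,X\rangle).$$
These functions are Lipschitz, and
$$0\le 1-h_L(\cos r)\le\min(L+1,\;1-r\cot r).\tag{2}$$

## 3 Strong Consistency of *iFME* on the Sphere

Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$, and let $(\mathcal F_n)$ be their filtration. The *iFME* estimates are
$$M_1=X_1,\qquad M_n=\mathrm{Exp}_{M_{n-1}}\Big(\tfrac1n\mathrm{Log}_{M_{n-1}}X_n\Big).$$

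**Theorem 1 (Strong Consistency).** *Let $\mu$ be any nondegenerate distribution on $\mathbb S^k$, $2\le k\le\infty$.*

*(a) Almost surely, $F(M_n)$ converges and $\lim F(M_n)\le\inf_{\mathbb S^k}F+2\theta$.*

*(b) If $m$ is an FM with $a(m)\ge\theta$, then $m$ is the only FM and $d(M_n,m)\to0$ almost surely.*

*(c) If $k=\infty$, every FM satisfies the condition in (b). Hence $M_n$ converges almost surely to the FM if one exists. Otherwise, almost surely, $M_n$ has no convergent subsequence.*

The second alternative in (c) has to be considered, since an FM need not exist on the Hilbert sphere [19].

We will use the Robbins–Siegmund theorem [15]. If $Y_n,P_n,R_n\ge0$ are adapted, $E[Y_{n+1}\mid\mathcal F_n]\le Y_n+P_n-R_n$ and $\sum P_n<\infty$ a.s., then a.s. $Y_n$ converges and $\sum R_n<\infty$. The first lemma is the usual descent argument (compare [2,5]).

**Lemma 1 (Descent).** *Every FM $m$ satisfies $V(m)=0$. Almost surely, $F(M_n)$ converges and $\sum_n|V(M_n)|^2/n<\infty$.*

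*Proof.* The map $\mathrm{Exp}_x$ is 1-Lipschitz, so $d(\mathrm{Exp}_xv,X)\le|v-\mathrm{Log}_xX|$. Therefore
$$F(\mathrm{Exp}_xv)\le F(x)-\langle V(x),v\rangle+\tfrac12|v|^2.$$
Taking $x=m$ and $v=V(m)$ proves the first claim. We also obtain
$$E[F(M_n)\mid\mathcal F_{n-1}]\le F(M_{n-1})-\frac{|V(M_{n-1})|^2}n+\frac{\pi^2}{2n^2},\tag{3}$$
and the Robbins–Siegmund theorem applies. ∎

**Lemma 2 (Supporting Inequalities).** *Let $\mu$ be nondegenerate.*

*(i) Let $m\in\mathbb S^k$ satisfy $V(m)=0$ and $a(m)>-\infty$. Then $F(x)>F(m)+a(m)(1-\langle x,m\rangle)$ for every $x\ne m$ with $|x|\le1$.*

*(ii) For each $\varepsilon>0$ there is $L\ge3$ such that, for all $x,y\in\mathbb S^k$ with $a_L(x)\ge-2$,*
$$F(y)\ge F(x)-|V(x)|+a_L(x)(1-\langle x,y\rangle)-\varepsilon .$$

*Proof.* Put $u=\langle x,X\rangle$.

(i) Put $u'=\langle m,X\rangle$. As $a(m)$ is finite, $g(u')$ is integrable, and $E[g(u')X]=V(m)+a(m)m=a(m)m$. Take expectations in $f(u)\ge f(u')-g(u')(u-u')$. The resulting inequality is strict because $P(u\neq u')>0$.

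(ii) The convex functions $f_L(u)=\int_u^1g_L$ tend uniformly to $f$. Let $V_L=E[g_L(u)\Pi_xX]$. Then $E[g_L(u)X]=V_L+a_L(x)x$, so convexity gives
$$Ef_L(\langle y,X\rangle)\ge Ef_L(u)-|V_L|+a_L(x)(1-\langle x,y\rangle).$$
Let $P_L=P(g(u)>L)$. Since $g(u)>L$ forces $u<-1/2$, we have $-2\le a_L(x)\le1-LP_L/2$. Hence $|V_L-V(x)|\le\pi P_L\le6\pi/L$. It remains to take $L$ large. ∎

Next we describe how one sample $z$ moves two estimates $x,y$ relative to each other. Write
$$\Delta=x-y,\qquad Z=\langle\Delta,\mathrm{Log}_xz-\mathrm{Log}_yz\rangle,\qquad Q=\langle\Delta,e(x,z)\rangle\langle\Delta,e(y,z)\rangle,$$
and $r=d(x,z)$, $r'=d(y,z)$. Inside an expectation, these quantities are evaluated at $z=X$. The following lemma is proved in the Appendix.

**Lemma 3 (Two-Point Bounds).** *Let $K\ge1$, $0\le w\le\min(K,1-r\cot r)$ and $0\le w'\le\min(K,1-r'\cot r')$. Let $\chi$ be the indicator of $(\pi-\frac1{10K},\pi]$. There is a constant $C_0$, depending only on $K$, such that*
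$$Z+|\Delta|^2\ge0,\tag{4}$$
$$Z+|\Delta|^2\ge\sqrt{ww'}\,(|\Delta|^2-Q)-C_0|\Delta|^4,\tag{5}$$
$$Z+|\Delta|^2\ge\tfrac12(w+w')|\Delta|^2-C_0\langle\Delta,z\rangle^2-K\chi(r)\chi(r')Q.\tag{6}$$
*Moreover,*
$$Z\le-\tfrac12(r\cot r+r'\cot r')|\Delta|^2\quad(r,r'<\pi),\qquad Z\le\frac{2\pi|\Delta|^2}{\sin r'}\quad(0<r'<\pi).\tag{7}$$

Where $F$ is smooth, $\operatorname{div}V=-1-(k-1)a$, so the drift expands volume where $a<-\theta$. This explains the threshold in the key proposition.

**Proposition 1 (Escape).** *Let $\mu$ be nondegenerate, $L\ge3$, $\delta>\theta$ and $U=\{x\in\mathbb S^k:a_L(x)\le-\delta\}$. Almost surely, $M_n\notin U$ for infinitely many $n$.*

We argue by contradiction. Suppose that, with positive probability, $M_n\in U$ for all $n\ge n_0$.

The operator $E[X\otimes X]$ has an orthonormal eigenbasis $v_0,v_1,\dots$ with eigenvalues $q_0\ge q_1\ge\dots>0$. Fix an integer $N$ with $1+1/\delta<N\le k$. We take $N=k$ if $k$ is finite, and specify $N$ later otherwise. Put $\gamma=(\frac12+\delta)/q_N$. For $n\ge n_0$, define
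$$W_n=\mathbf 1\{M_{n_0},\dots,M_n\in U\}\exp\Big(-\gamma\sum_{j=n_0+1}^n\frac{|V(M_{j-1})|^2}j\Big),\qquad \nu_n(A)=E[W_n\mathbf 1_A(M_n)].$$
By Lemma 1, $\nu_n(U)\ge p_0:=E[\lim W_n]>0$. We will prove incompatible upper and lower bounds for the energy
$$\mathcal E_n(s)=\iint G_s\,d\nu_n\,d\nu_n,\qquad G_s(x,y)=e^{-s|x-y|^2/2}.$$
For given $n$ and $s$, we abbreviate
$$I[\Phi]=\iint\Phi\,G_s\,d\nu_{n-1}\,d\nu_{n-1},\qquad J(\psi)=I\big[\langle\psi(x),\psi(y)\rangle-s\langle\Delta,\psi(x)\rangle\langle\Delta,\psi(y)\rangle\big].$$
The symbol $\epsilon_n$ stands for any deterministic sequence that decays faster than every power of $n$.

**Lemma 4 (Positivity).** *$J(\psi)\ge0$ for every bounded Borel map $\psi:U\to\mathcal H$.*

*Proof.* In finite dimension, let $\zeta$ be a standard Gaussian vector. Differentiating its characteristic function twice gives
$$J(\psi)=E\Big|\int\langle\zeta,\psi(x)\rangle\, e^{i\sqrt s\langle\zeta,x\rangle}\,d\nu_{n-1}(x)\Big|^2 .$$
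In infinite dimension, apply this identity to finite-dimensional projections of $x$ and $\psi(x)$, and use bounded convergence. ∎

No continuity of $\psi$ is needed in Lemma 4. This is what allows $\mu$ to have atoms.

**Lemma 5 (One Step).** *Fix $\alpha\in\mathbb R$ and a Borel function $Y$ on $U\times U$ with $Y\le EZ$ and $|Y|\le C|\Delta|^2$. Put $t=1/n$. As $n\to\infty$, uniformly in $0<s\le\gamma n$,*
$$\mathcal E_n\big((1-t)^{-\alpha}s\big)\le(1+o(t))\,\mathcal E_{n-1}(s)-t\,I\big[s(Y+\tfrac\alpha2|\Delta|^2)\big]-st^2\,E\,J(\mathrm{Log}_{\,\cdot}X)+\epsilon_n.\tag{8}$$

*Proof.* Let $X'$ be an independent copy of $X$, and put
$$x'=\mathrm{Exp}_x(t\,\mathrm{Log}_xX),\qquad y'=\mathrm{Exp}_y(t\,\mathrm{Log}_yX'),\qquad s'=(1-t)^{-\alpha}s.$$
Dropping the condition $M_n\in U$ from $W_n$ gives
$$\mathcal E_n(s')\le\iint e^{-\gamma t(|V(x)|^2+|V(y)|^2)}\,E\,G_{s'}(x',y')\,d\nu_{n-1}\,d\nu_{n-1}.\tag{9}$$

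Consider first the pairs with $s|\Delta|^2>\log^2n$. They satisfy $\sqrt s\,|x'-y'|\ge\log n-2\pi\sqrt{\gamma t}$, so they contribute $\epsilon_n$ to (9). Their contribution to the right side of (8) is also $\epsilon_n$ in absolute value, since the integrands there are $O\big((1+s|\Delta|^2)G_s\big)$.

Now let $s|\Delta|^2\le\log^2n$. Then $st\le\gamma$ and $st|\Delta|\le\sqrt{\gamma t}\log n$. With $\omega=\mathrm{Log}_xX-\mathrm{Log}_yX'$,
$$|x'-y'|^2=|\Delta|^2+2t\langle\Delta,\omega\rangle+t^2|\omega|^2+O(t^2|\Delta|+t^3).$$
Consequently,
$$\frac{G_{s'}(x',y')}{G_s(x,y)}=1-\tfrac\alpha2st|\Delta|^2-st\langle\Delta,\omega\rangle-\tfrac12st^2|\omega|^2+\tfrac12s^2t^2\langle\Delta,\omega\rangle^2+o(t).\tag{10}$$
Write $\xi_x=\mathrm{Log}_xX$ and $\xi_y=\mathrm{Log}_yX$, with the same sample in both. We have $E\langle\Delta,\omega\rangle=EZ$. By independence,
$$E|\omega|^2\ge2E\langle\xi_x,\xi_y\rangle-|V(x)|^2-|V(y)|^2,$$
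$$\begin{aligned}E\langle\Delta,\omega\rangle^2&=EZ^2+2E\langle\Delta,\xi_x\rangle\langle\Delta,\xi_y\rangle-2\langle\Delta,V(x)\rangle\langle\Delta,V(y)\rangle\\&\le\tfrac32EZ^2+2E\langle\Delta,\xi_x\rangle\langle\Delta,\xi_y\rangle .\end{aligned}$$
The last step uses $-2bb'\le\frac12(b-b')^2$ and $(EZ)^2\le EZ^2$.

We have $|Z|\le2\pi|\Delta|$ and, by (4), $|Z|\le Z+2|\Delta|^2$. With $\kappa_n=2\pi\sqrt{\gamma t}\log n$, it follows for large $n$ that
$$-st\,EZ+\tfrac34s^2t^2EZ^2\le-(1-\kappa_n)st\,EZ+2\kappa_nst|\Delta|^2\le-st\,Y+o(t).$$
Thus the expectation of (10) is at most
$$1-st\big(Y+\tfrac\alpha2|\Delta|^2\big)-st^2E\big[\langle\xi_x,\xi_y\rangle-s\langle\Delta,\xi_x\rangle\langle\Delta,\xi_y\rangle\big]+\gamma t\big(|V(x)|^2+|V(y)|^2\big)+o(t).$$
The exponential weight in (9) cancels the term containing $V$, up to $o(t)$. Integration gives (8). ∎

**Upper Bound.** *We have $\mathcal E_n(\gamma n)=o(n^{-N/2})$.*

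We apply Lemma 5 with $s=\gamma(n-1)$ and $\alpha=1$. Splitting the integral at $s|\Delta|^2=\log^2n$ shows that
$$R:=I\big[|\Delta|(1+s|\Delta|^2)\big]\le o(1)\,I[1]+\epsilon_n .$$

We first bound the drift term. For $x\in U$, let
$$w(x,z)=\frac{1+\delta}{1-a_L(x)}\big(1-h_L(\langle x,z\rangle)\big).$$
By (2), this is admissible in Lemma 3 with $K=L+1$. It is Lipschitz in $x$, uniformly in $z$, and $Ew(x,X)=1+\delta$. Put $w=w(x,X)$ and $w'=w(y,X)$. Since $|\sqrt{ww'}-w|\le|w-w'|\le C|\Delta|$, inequality (5) allows the choice
$$Y=\delta|\Delta|^2-E[\sqrt{ww'}\,Q]-C|\Delta|^3 .$$
Lemma 4, applied to $\psi(x)=\sqrt{w(x,z)}\,e(x,z)$ and averaged over $z$, gives
$$I\big[sE[\sqrt{ww'}\,Q]\big]\le I\big[E\sqrt{ww'}\big]\le(1+\delta)I[1].$$
Therefore
$$I\big[s(Y+\tfrac12|\Delta|^2)\big]\ge(\tfrac12+\delta)\,I[s|\Delta|^2]-(1+\delta)I[1]-CR.\tag{11}$$

We next bound the noise term. Put $\varrho(r)=(r^2-\sin^2r)^{1/2}$. Since $|r-r'|\le\frac\pi2|\Delta|$ and $\varrho^2$ is Lipschitz,
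$$rr'=\sin r\sin r'+\varrho(r)\varrho(r')+O(|\Delta|).$$
Lemma 4 for the field $\varrho(d(x,z))\,e(x,z)$ now yields $J(\mathrm{Log}_{\,\cdot}z)\ge J(\Pi_{\,\cdot}z)-CR$. The map $z\mapsto J(\Pi_{\,\cdot}z)$ is a bounded nonnegative quadratic form on $\mathcal H$, so
$$E\,J(\Pi_{\,\cdot}X)=\sum_jq_jJ(\Pi_{\,\cdot}v_j)\ge q_N\sum_{j=0}^NJ(\Pi_{\,\cdot}v_j).$$
By Bessel's inequality,
$$\sum_{j=0}^N\langle\Pi_xv_j,\Pi_yv_j\rangle\ge N-C|\Delta|,\qquad\sum_{j=0}^N\langle\Pi_x\Delta,v_j\rangle\langle\Pi_y\Delta,v_j\rangle\le|\Delta|^2 .$$
Hence
$$E\,J(\mathrm{Log}_{\,\cdot}X)\ge q_N\,I[N-s|\Delta|^2]-CR.\tag{12}$$

Insert (11) and (12) into (8). Since $st^2q_N=(\frac12+\delta)t(1-t)$, the total coefficient of $I[s|\Delta|^2]$ is nonpositive. We obtain
$$\mathcal E_n(\gamma n)\le\Big(1-\frac{\beta+o(1)}n\Big)\mathcal E_{n-1}(\gamma(n-1))+\epsilon_n,\qquad\beta=\frac N2+(N-1)\delta-1>\frac N2 .$$
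Thus $n^{\beta'}\mathcal E_n(\gamma n)$ is bounded for every $\beta'<\beta$. ∎

**Lower Bound.** *We have $\mathcal E_n(\gamma n)\ge c\,n^{-N/2}$ for some $c>0$ and all large $n$, provided that $N$ is chosen large enough when $k=\infty$.*

If $k=N$ is finite, partition $\mathbb S^k$ into $O(n^{k/2})$ cells of Euclidean diameter at most $(\gamma n)^{-1/2}$. The energy is at least $e^{-1/2}$ times the sum of the squared $\nu_n$-masses of the cells. The Cauchy–Schwarz inequality and $\nu_n(U)\ge p_0$ give the claim.

Let $k=\infty$. Apply (6) with $K=L+1$, $w=1-h_L(\langle x,z\rangle)$ and $w'=1-h_L(\langle y,z\rangle)$. This allows the choice
$$Y=\delta|\Delta|^2-C_0E\langle\Delta,X\rangle^2-K\,E[\chi(r)\chi(r')Q].$$
Lemma 4, for the constant field $z$ and for the field $\chi(d(x,z))\,e(x,z)$, gives
$$I[s(Y-\delta|\Delta|^2)]\ge-(C_0+K)I[1].$$
For $j\ge n$, put $s_j=\gamma n(n/j)^{2\delta}$. Use Lemma 5 with $\alpha=-2\delta$, and discard the term containing $J$ by Lemma 4. For large $n$ and all $j>n$,
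$$\mathcal E_j(s_j)\le(1+C_1/j)\,\mathcal E_{j-1}(s_{j-1})+\epsilon_j,\qquad C_1=C_0+K+1 .$$
At $n'=\lceil n(\gamma n)^{1/(2\delta)}\rceil$ we have $s_{n'}\le1$, and therefore
$$e^{-2}p_0^2\le\mathcal E_{n'}(s_{n'})\le(n'/n)^{C_1}\Big(\mathcal E_n(\gamma n)+\sum_{j>n}\epsilon_j\Big).$$
It follows that $\mathcal E_n(\gamma n)\ge c\,n^{-C_1/(2\delta)}$. The constant $C_1$ depends only on $L$, so we may take $N\ge C_1/\delta$ from the start. ∎

The two bounds contradict each other, which proves Proposition 1.

**Convergence (proof of Theorem 1).** Fix $\varepsilon\in(0,\frac12]$, and take $L$ from Lemma 2(ii). By Proposition 1, almost surely $a_L(M_n)>-\theta-\varepsilon$ for infinitely many $n$.

The function $a_L$ is Lipschitz and $d(M_{j-1},M_j)\le\pi/j$. Hence there is $\kappa>0$ such that, for each of these $n$,
$$a_L(M_j)\ge-\theta-2\varepsilon\ge-2\qquad(n\le j\le(1+\kappa)n).$$
By Lemma 1, if $n$ is large, one of these $j$ satisfies $|V(M_j)|\le\varepsilon$. Lemma 2(ii) then shows that, for infinitely many $j$,
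$$F(M_j)\le F(y)+\theta(1-\langle M_j,y\rangle)+6\varepsilon\qquad\text{for all }y\in\mathbb S^k.\tag{13}$$
Let $\varepsilon\to0$ along a sequence. Since $F(M_n)$ converges, (a) follows.

For (b), Lemma 2(i) shows that $m$ is the only minimizer of $F$ in the unit ball. By (13) with $y=m$ and weak compactness, some weak limit point $x$ of $(M_n)$ satisfies
$$F(x)\le F(m)+\theta(1-\langle x,m\rangle).$$
Lemma 2(i) forces $x=m$, so $\lim F(M_n)=F(m)$. Every weak limit point is therefore a minimizer, and equals $m$. Thus $\langle M_n,m\rangle\to1$.

For (c), we use the weak topology as in [8]. When $k=\infty$, the sphere is weakly sequentially dense in the ball, so an FM $m$ minimizes $F$ on the ball. Hence
$$\frac{F((1-\varepsilon)m)-F(m)}{\varepsilon}\ge0\qquad(0<\varepsilon\le1).$$
By convexity and monotone convergence, this quotient decreases to $a(m)$ as $\varepsilon\downarrow0$. So $a(m)\ge0$. Finally, by (a), the limit of any convergent subsequence of $(M_n)$ is an FM. ∎

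## 4 Rates of Convergence

The quantity $a(m)$ also controls the speed of *iFME*, again with no condition on the support.

**Theorem 2 (Almost Sure Rate).** *In the setting of Theorem 1(b), let $0<b<\min(a(m),\frac12)$. Then $d(M_n,m)=O(n^{-b})$ almost surely.*

*Proof.* Take $y=m$ in Lemma 3, and put $D(x)=1-\langle x,m\rangle=\frac12|\Delta|^2$. Since $V(m)=0$, we have $-\langle m,V(x)\rangle=EZ$. Taylor's formula along the geodesic gives
$$E[D(M_n)\mid M_{n-1}=x]\le D(x)+\frac{EZ}n+\frac{\pi^2}{2n^2}.$$
Fix $b'\in(b,a(m))$. We use the first bound in (7) on $\{r'\le\pi-\rho\}$ and the second on its complement. For $0<\rho<\pi/2$, this gives
$$\limsup_{x\to m}\frac{EZ}{|\Delta|^2}\le-a(m)+2\pi E\Big[\frac{\mathbf 1\{r'>\pi-\rho\}}{\sin r'}\Big].$$
The last term tends to zero with $\rho$, because $a(m)$ is finite. So $EZ\le-2b'D(x)$ on a neighborhood $\mathcal N$ of $m$. For large $n$, the variables $Y_n=n^{2b}D(M_n)$ therefore satisfy
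$$E[Y_n\mid\mathcal F_{n-1}]\le Y_{n-1}+\tfrac{\pi^2}2n^{2b-2}+2n^{2b}\mathbf 1\{M_{n-1}\notin\mathcal N\}.$$
By Theorem 1, the added terms are almost surely summable. Hence $Y_n$ converges. ∎

We now return to the setting of [16]. A distribution on $B(o,\phi)$, $\phi<\pi/2$, has a unique FM, which lies in that ball; this includes the case $k=\infty$ [20, Theorem B]. The Lyapunov function below is modeled on Kendall's function [10], and a weighted distance is also used in [6]. The sharp exponent comes from the choice of the shift $\eta$. For the corresponding questions about the non-recursive mean, see [17].

**Theorem 3 (Mean Squared Error on a Ball).** *Let $\mu$ be any distribution on $B(o,\phi)\subset\mathbb S^k$, $0<\phi<\pi/2$, with FM $m$. Put $\sigma^2=E\,d(X,m)^2$ and $\lambda=\phi\cot\phi$. There is a constant $C_\phi$, depending only on $\phi$, such that for all $n\ge2$,*
$$E\,d(M_n,m)^2\le C_\phi\,\sigma^2\begin{cases}n^{-1},&\lambda>1/2,\\ n^{-1}\log n,&\lambda=1/2,\\ n^{-2\lambda},&\lambda<1/2.\end{cases}$$

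*Proof.* The function
$$T(r)=\frac{\sin r-r\cos r}{r-\sin r\cos r}$$
increases on $(0,\pi)$. Indeed, its numerator and denominator vanish at $0$, and the ratio of their derivatives is the increasing function $r/(2\sin r)$.

Put $\eta=T(\phi)\cos\phi>0$. The derivative of $r\mapsto\cos\phi\,\frac r{\sin r}+\eta\,r\cot r$ has the sign of $T(r)-T(\phi)$. This function is thus smallest at $r=\phi$, which means that
$$\cos\phi\,\frac r{\sin r}+\eta\,r\cot r\ge\lambda(1+\eta)\qquad(0\le r<\pi).$$
Let $H(x)=\langle x,o\rangle+\eta$. For $x\in B(o,\phi)$ and $r=d(x,X)$, we deduce
$$\langle o,V(x)\rangle=E\Big[\frac r{\sin r}\langle X,o\rangle+\eta\,r\cot r\Big]-a(x)H(x)\ge(\lambda-a(x))H(x).$$
At $x=m$, this gives $a(m)\ge\lambda$. With $D$ as in the previous proof, (7) gives $-\langle m,V(x)\rangle\le-(a(x)+\lambda)D(x)$. In the derivative of $\Psi=D/H$, the terms $a(x)$ cancel:
$$\langle\nabla\Psi,V\rangle\le-2\lambda\Psi\quad\text{on }B(o,\phi).\tag{14}$$

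The iterates stay in the convex set $B(o,\phi)$. There $\Psi$ has bounded Hessian and is comparable to $d(\cdot,m)^2$, with constants depending only on $\phi$. Also, $E\,d(x,X)^2\le2d(x,m)^2+2\sigma^2$. Hence $E\Psi(M_1)\le C\sigma^2$ and
$$E\Psi(M_n)\le\Big(1-\frac{2\lambda}n+\frac C{n^2}\Big)E\Psi(M_{n-1})+\frac{C\sigma^2}{n^2}.$$
Iteration gives $E\Psi(M_n)\le C'\sigma^2n^{-2\lambda}\sum_{i\le n}i^{2\lambda-2}$, and the three cases follow. ∎

The rate is thus $1/n$ for all radii below $\phi_*\approx1.1656$, the root of $\tan\phi=2\phi$. The exponent is larger than (1) at every radius. Indeed $p<1$, and with $c=\cos\phi\le\lambda$,
$$p=-\log_2(1-c+c^2/2)\le c/\ln2<2\lambda.$$

## 5 Sharpness of the Results

We use the standard formula for the Hessian of $\frac12d(\cdot,z)^2$. It has eigenvalue $1$ in the direction $e(x,z)$, and $r\cot r$ in the orthogonal directions.

**Proposition 2 (The Threshold).** *For each finite $k\ge2$, there is a nondegenerate $\mu$ with a unique FM $m$ such that $a(m)>1/k$ and, with positive probability, $\lim F(M_n)>F(m)+2/k$. Thus $\theta$ cannot be replaced by $1/k$ in Theorem 1(a) or (b).*

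*Proof.* Let $\phi=\frac\pi2-\beta$ solve $\phi\cot\phi=1/k$. Then $0<\beta<\pi/6$. We claim that
$$(k-1)(\pi-\phi)\cot\phi<1,\qquad\pi\beta>2/k.\tag{15}$$
The first inequality is equivalent to $2\beta<(\pi^2/4-\beta^2)\tan\beta$, which holds because $\pi^2/4-\beta^2>2$. For the second, $2/k=\pi(1-2\beta/\pi)\tan\beta\le\pi\sin\beta$. Now decrease $\phi$ slightly, so that (15) persists and $\phi\cot\phi>1/k$.

Let $\mu$ be the mixture of the uniform law on $\{d(\cdot,o)=\phi\}$, with weight $1-\varepsilon$, and the uniform law on $\mathbb S^k$, with weight $\varepsilon$. The second component adds finite constants to $F$ and $a$, and nothing to $V$. For small $\varepsilon$, we have $V(\pm o)=0$, $a(o)>1/k$ and
$$F(-o)-F(o)=(1-\varepsilon)\pi\beta>2/k .$$
By Lemma 2(i), $o$ is the unique FM. The Hessian of $F$ at $-o$ is the identity times
$$\frac{1-\varepsilon}k\big(1-(k-1)(\pi-\phi)\cot\phi\big)>0.$$

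Choose $\rho,\kappa>0$ such that $F\ge F(-o)$ on $B(-o,2\rho)$, and $F\ge F(-o)+\kappa$ on $B(-o,2\rho)\setminus B(-o,\rho)$. Take $n_1>\max(\pi/\rho,2\pi^2/\kappa)$. With positive probability, $X_1,\dots,X_{n_1}$, and hence $M_{n_1}$, lie in a smaller convex ball about $-o$ on which $F<F(-o)+\kappa/4$.

By (3), $F(M_n)-F(-o)+\pi^2/(2n)$ is a supermartingale. On the event above, it is less than $\kappa/2$ at time $n_1$. It stays nonnegative until the first exit from $B(-o,\rho)$, when it is at least $\kappa$. The conditional probability of an exit is therefore at most $1/2$. If there is no exit, $\lim F(M_n)\ge F(-o)$. ∎

**Proposition 3 (The Exponent).** *Let $0<\phi<\pi/2$ and $\lambda'>\lambda=\phi\cot\phi$. There is a distribution on four points of $B(o,\phi)\subset\mathbb S^2$ such that $E\,d(M_n,m)^2\ge c\,n^{-\min(1,2\lambda')}$ for some $c>0$ and all large $n$. Thus the exponent in Theorem 3 is optimal for every $\phi$ and every $k\ge2$.*

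*Proof.* Let $o,v_1,v_2$ be orthonormal. With independent fair signs, let
$$X=\cos\phi\;o+\sin\phi\,\big(\pm\sqrt{1-q}\,v_1\pm\sqrt q\,v_2\big),$$
where $q\in(0,1)$ is so small that $\lambda_q=q+(1-q)\lambda<\lambda'$. By symmetry, $m=o$.

By (14), there are uniformly bounded martingale differences $\zeta_n$ with
$$\Psi(M_n)\le(1-2\lambda/n)\Psi(M_{n-1})+\zeta_n/n+C/n^2.$$
Iterating, we get $\Psi(M_n)\le o(1)+\sum_ic_{i,n}\zeta_i$. Here the $o(1)$ term and the coefficients are deterministic, and $\sum_ic_{i,n}^2=O(n^{-\lambda})$. Azuma's inequality gives $P(d(M_n,o)>\rho)\le\epsilon_n$ for each fixed $\rho>0$.

The function $\langle V(x),v_2\rangle$ is smooth on the ball, and by symmetry it vanishes where $\langle x,v_2\rangle=0$. The Hessian formula therefore gives
$$\langle V(x),v_2\rangle=-(\lambda_q+o(1))\langle x,v_2\rangle\qquad(x\to o).$$
Also, $E\langle\mathrm{Log}_oX,v_2\rangle^2=q\phi^2>0$. Put $z_n=\langle M_n,v_2\rangle$, so that
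$$z_n=z_{n-1}+\tfrac1n\langle\mathrm{Log}_{M_{n-1}}X_n,v_2\rangle+O(n^{-2}).$$
Square this identity and take expectations. For small $\rho$ and large $n$,
$$Ez_n^2\ge\Big(1-\frac{2\lambda'}n\Big)Ez_{n-1}^2+\frac{q\phi^2}{2n^2}-\frac CnP(d(M_{n-1},o)>\rho).$$
The last term is $o(n^{-2})$. Iteration gives $Ez_n^2\ge c\,n^{-\min(1,2\lambda')}$, and $|z_n|\le d(M_n,o)$. ∎

## 6 Conclusion

The consistency of *iFME* does not require the data to lie in a hemisphere. For nondegenerate data on the Hilbert sphere, the existence of the FM is necessary and sufficient for convergence. In dimension $k$, the best sufficient threshold on $E[r\cot r]$ lies between $1/k$ and $1/(k-1)$. This criterion is strongest in high dimension and is vacuous on $\mathbb S^2$, and the exact threshold for each finite $k$ remains open. On a ball of radius $\phi<\pi/2$, the optimal exponent of the mean squared error is $\min(1,2\phi\cot\phi)$ in every dimension $k\ge2$.

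## Appendix

We prove Lemma 3. Write
$$x=\cos r\,z+\sin r\,v,\qquad e(x,z)=\sin r\,z-\cos r\,v,$$
with a unit vector $v\perp z$. This is possible also when $x=\pm z$, whatever the choice of $e(x,z)$. Represent $y$ in the same way by $r'$ and $v'$. Put
$$\tau=1-\langle v,v'\rangle\in[0,2],\qquad\ell=1-\cos(r-r'),\qquad S=\sin(r-r').$$
Direct computation gives
$$|\Delta|^2=2\ell+2\tau\sin r\sin r',$$
$$\langle\Delta,e(x,z)\rangle=-S-\tau\cos r\sin r',\qquad\langle\Delta,e(y,z)\rangle=-S+\tau\sin r\cos r'.$$
Hence
$$Z=-(r-r')S-\tau(r\cos r\sin r'+r'\cos r'\sin r),\tag{16}$$
$$Q=(1-\tau)S^2-\tau^2\sin r\sin r'\cos r\cos r'\ \ge\ S^2-\tau|\Delta|^2 .$$
Let $A(r)=\sin r-r\cos r$, which is nonnegative and increasing on $[0,\pi]$. Since $(r-r')S\le2\ell$,
$$Z+|\Delta|^2\ge\tau\big(A(r)\sin r'+A(r')\sin r\big)\ge(w+w')\,\tau\sin r\sin r'.\tag{17}$$
This proves (4). Using $2\ell-S^2=\ell^2$ and $\langle\Delta,z\rangle=\cos r-\cos r'$, we also have
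$$|\Delta|^2-Q\le\ell^2+\tau(2\sin r\sin r'+|\Delta|^2),\qquad\langle\Delta,z\rangle^2=2\ell\sin^2\frac{r+r'}2\ge\ell^2.\tag{18}$$
To prove (5) and (6), put $\rho=1/(10K)$. The constants below depend only on $K$.

*Case 1: $r,r'>\pi-\rho$.* Here $A(r),A(r')\ge1$, and $|\Delta|\le|x+z|+|y+z|\le2(\sin r+\sin r')$. Thus
$$2\sin r\sin r'+|\Delta|^2\le5(\sin r+\sin r')^2\le(\sin r+\sin r')/K.$$
By (17) and (18), every $W\in[0,K]$ satisfies
$$W(|\Delta|^2-Q)\le K\ell^2+Z+|\Delta|^2.$$
Taking $W=\sqrt{ww'}$ and using $\ell\le|\Delta|^2/2$ gives (5). Taking $W=K$ and using $\ell^2\le\langle\Delta,z\rangle^2$ gives (6).

*Case 2: $\min(r,r')\le\pi-\rho$.* Here $w+w'\le C(r+r')^2\le C'\sin^2\frac{r+r'}2$. By (17) and (18),
$$\tfrac12(w+w')|\Delta|^2=(w+w')(\ell+\tau\sin r\sin r')\le C'\langle\Delta,z\rangle^2+Z+|\Delta|^2,$$
which is (6).

If $|r-r'|\ge\rho/2$, then $|\Delta|$ is bounded below, and (5) follows from (4) by enlarging $C_0$. Otherwise $r,r'\le\pi-\rho/2$, so $\sqrt{ww'}\le C\sin r\sin r'$. Then (17) and (18) give
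$$\begin{aligned}\sqrt{ww'}\,(|\Delta|^2-Q)&\le K\ell^2+(w+w')\tau\sin r\sin r'+C\tau\sin r\sin r'\,|\Delta|^2\\&\le Z+|\Delta|^2+C_0|\Delta|^4 ,\end{aligned}$$
which is (5).

It remains to prove (7). For $u=\cos r$ and $u'=\cos r'$ with $r,r'<\pi$, the formula $\mathrm{Log}_xz=g(u)(z-ux)$ gives
$$Z=-\tfrac12\big(ug(u)+u'g(u')\big)|\Delta|^2-\big(g(u)-g(u')\big)(u'-u).$$
Since $g$ is decreasing, the first bound follows. For the second, (16) gives $Z\le\pi\tau(\sin r+\sin r')$. As $(\sin r-\sin r')^2\le2\ell$, we have $\sin^2r'\le2\sin r\sin r'+2\ell$. Therefore
$$Z\sin r'\le\pi(3\tau\sin r\sin r'+4\ell)\le2\pi|\Delta|^2 .\qquad∎$$
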